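# MAXBIAS CURVES OF RESIDUAL-BASED REGRESSION ESTIMATES: GENERAL CENTRAL MODELS, THE INTERCEPT AND TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression estimates that minimize a monotone, lower semicontinuous functional of the distribution of the absolute residuals. The known general maxbias formula for such estimates concerns the slopes, gross-error neighborhoods, and errors that are symmetric, unimodal and independent of the regressors. We reduce the computation to a location problem. For any central distribution, this gives lower and upper bounds for the maxbias of slopes, intercept and predictions, which differ only in whether certain inequalities are strict. For S-, τ- and trimmed R-estimates below their nominal breakdown point, with continuous residual distributions of full support, the upper bound is the exact gross-error maxbias, except possibly at jumps of the curve. For the slopes the same holds over total variation neighborhoods. At the Gaussian model we also obtain a two-term expansion of the total variation maxbias of smooth S-estimates for small contamination. It implies that the minimax property of least quantile estimates fails over small total variation neighborhoods.

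**Keywords:** Robust regression, Maxbias curve, Intercept, Asymmetric errors, Total variation, S-estimates.

## 1 Introduction

Suppose that we fit the linear model

$$y=\alpha_0+\theta_0'x+u,\qquad x\in\mathbb R^p,\ p\ge 1, \tag{1}$$

and let $H_0$ be the distribution of an uncontaminated observation $(y,x)$. The data come from some $H$ near $H_0$. Usually $H$ is taken in the gross-error neighborhood $\{(1-\epsilon)H_0+\epsilon K: K \text{ arbitrary}\}$. The maxbias curve (Huber, 1964) records, for each $\epsilon$, how far an estimate can move as $H$ ranges over the neighborhood.

Let $F_{H,a,\beta}$ be the distribution of $|y-a-\beta'x|$ under $H$. Many high breakdown estimates have the form

$$(T_0(H),\mathbf T(H))\in\arg\min_{a,\beta}J(F_{H,a,\beta}). \tag{2}$$

Examples are the LMS- and LTS-estimates (Rousseeuw, 1984), S-estimates (Rousseeuw and Yohai, 1984), τ-estimates (Yohai and Zamar, 1988) and signed R-estimates (Hössjer, 1994). All are residual admissible in the sense of Yohai and Zamar (1993).

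Martin, Yohai and Zamar (1989) found the maxbias of S-estimates for elliptical regressors. Berrendero and Zamar (1995, Theorem 1) treated general $J$ and non-elliptical regressors. With no intercept and $\theta_0=0$, they proved that the maxbias is the solution $t$ of

$$\inf_{\|\theta\|=t}J[(1-\epsilon)F_{H_0,0,\theta}+\epsilon\delta_0]=J[(1-\epsilon)F_{H_0,0,0}+\epsilon\delta_\infty], \tag{3}$$

where the right side is understood as a limit. Berrendero and Zamar (2001) extended this formula to the slopes of a model with intercept, and also compared the robustness of some intercept estimates. Berrendero, Mendes and Tyler (2007) applied it to constrained M-estimates.

Three restrictions remain. First, the errors must be independent of the regressors, with a symmetric unimodal density. Second, the formula concerns the slopes. We know of no exact counterpart for the intercept or the predictions of the class (2). Third, it is tied to gross-error neighborhoods. For a family of neighborhoods that includes total variation, Ando and Kimura (2004, 2015) give lower and upper bounds, which coincide for jump score functions at the normal model.

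This paper addresses all three restrictions. Theorem 1 applies to any $H_0$, to these larger neighborhoods, and to slopes, intercept and predictions. It places the maxbias between two expressions that differ only in strict versus weak inequalities. For gross-error neighborhoods, under strict monotonicity, support and nondegeneracy conditions, the upper expression is exact wherever the curve is right-continuous. Corollary 1 gives the corresponding statement for the slopes of the standard estimates over the larger neighborhoods, and contains (3) as a special case.

Section 2 states these results. Section 3 derives formulas for asymmetric errors and for the intercept. Section 4 studies small total variation neighborhoods of the Gaussian model. Section 5 lists what is left open, and the proofs are collected in the appendix.

## 2 Main result

Intercepts $a,\alpha$ range over $\mathbb R$ if an intercept is fitted, and equal $0$ otherwise. For a finite measure $M$ on $\mathbb R^{p+1}$, let $F_{M,a,\beta}$ be its image under $|y-a-\beta'x|$. For a distribution $Q$ on $\mathbb R$, let $Q_a$ be the distribution of $|z-a|$ when $z\sim Q$. We work with distributions on the compact interval $[0,\infty]$ and write $F(u)$ for the mass of $[0,u]$. The functional $J$ takes values in $[0,\infty]$.

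**Assumption 1** *(a) If $G(u)\le F(u)$ for all $u$, then $J(G)\ge J(F)$. (b) If $F_n\to F$ weakly on $[0,\infty]$, then $\liminf J(F_n)\ge J(F)$.*

**Assumption 2** *If $G(u)<F(u)$ for all $0<u<\infty$ and $0<J(F)<\infty$, then $J(G)>J(F)$.*

Call $\chi$ a *score* if it is even, continuous and nondecreasing on $[0,\infty]$, with $\chi(0)=0$ and $\chi(\infty)=1$. Let $0<b,h<1$. The *standard criteria* are the following.

1. **S-estimates.** $S(F)=\inf\{s>0:\int\chi(u/s)\,dF\le b\}$, where $\chi$ is a score.
2. **τ-estimates.** $\tau^2(F)=\sup_{0<s<S(F)}s^2\int\chi_2(u/s)\,dF$, where $\chi_2$ is a score and $s^2\chi_2(u/s)$ is nondecreasing in $s$. We put $\tau=0$ if $S=0$. This is the usual τ-scale when $0<S(F)<\infty$.
3. **Trimmed R-estimates**, including LTS. $J(F)^r=\int_0^h w(v)F^{-1}(v)^r\,dv$, with $r>0$ and $w$ positive and bounded on $(0,h)$.
4. **Least quantile estimates**, including LMS. $J(F)=F^{-1}(h)=\inf\{u:F(u)\ge h\}$.

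All four satisfy Assumption 1, and the first three satisfy Assumption 2 (Lemma 3). Their *nominal breakdown point* $\epsilon_J$ is $\min\{b,1-b\}$ in the first two cases and $\min\{h,1-h\}$ in the last two.

Let $H_0$ be any distribution; it need not satisfy (1). For $0<\epsilon<1$ we use the neighborhoods of Ando and Kimura, written as

$$V_\epsilon=\{M+\epsilon K: M\in\mathcal M_\epsilon,\ K\text{ any distribution}\}, \tag{4}$$

where $\mathcal M_\epsilon$ is the set of measures $M\le(1-\epsilon+\delta)H_0$ of mass $1-\epsilon$. Here $\delta\ge0$ is either fixed or equal to $\epsilon$. The choice $\delta=0$ gives the gross-error neighborhood, and $\delta=\epsilon$ gives the total variation ball of radius $\epsilon$.

The minimum in (2) exists (Lemma 1), and ties may be broken in any way. Let $f(\alpha,\theta)$ be continuous, and nondecreasing in $\alpha$. Define

$$B_f(\epsilon)=\sup_{H\in V_\epsilon}f(T_0(H),\mathbf T(H)). \tag{5}$$

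The choice $f=\|\theta-\theta_0\|$ gives the usual maxbias $B_{\mathbf T}(\epsilon)$. The choices $\alpha-\alpha_0$ and $\alpha-\alpha_0+(\theta-\theta_0)'x_0$ give the upward maxbias of the intercept and of the prediction at $x_0$. Downward biases are obtained by changing the sign of $y$.

We need three quantities. The first two are

$$c(M)=\min_{a,\beta}J(F_{M,a,\beta}+\epsilon\delta_\infty),\qquad m_M(\theta)=\min_aJ(F_{M,a,\theta}+\epsilon\delta_0). \tag{6}$$

For gross-error neighborhoods there is only one $M$, and we write $c$ and $m(\theta)$. The third is the criterion of a location problem, in which the slope is fixed at $\theta$ and the values $y-\theta'x$ of the outliers have distribution $Q$:

$$\ell(a)=J(F_{M,a,\theta}+\epsilon Q_a). \tag{7}$$

Let $\mathcal A_\epsilon$ be the set of pairs $(\alpha,\theta)$ for which there are $M\in\mathcal M_\epsilon$ and a distribution $Q$ on $\mathbb R$ with

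$$\ell(\alpha)\le c(M)\qquad\text{and}\qquad \ell(\alpha)\le\ell(a)\ \text{ for all }a<\alpha. \tag{8}$$

Define $\mathcal A^\circ_\epsilon$ in the same way, with both inequalities strict.

**Theorem 1** *Let $J$ satisfy Assumption 1.*

*(a) For every $H_0$ and every neighborhood (4),*

$$\sup_{\mathcal A_\epsilon^\circ}f\ \le\ B_f(\epsilon)\ \le\ \sup_{\mathcal A_\epsilon}f .$$

*(b) Consider gross-error neighborhoods and let Assumption 2 hold. Suppose that $y-\theta'x$ has support $\mathbb R$ under $H_0$ for every $\theta$, and that $\epsilon$ is such that $c<\infty$ and $m(\theta)>0$ for every $\theta$. Then $\sup_{\mathcal A_\epsilon}f\le B_f(\epsilon')$ for all $\epsilon'>\epsilon$. In particular, if $B_f$ is right-continuous at $\epsilon$, then*

$$B_f(\epsilon)=\sup_{\mathcal A_\epsilon}f. \tag{9}$$

Since $B_f$ is nondecreasing, right-continuity fails for at most countably many $\epsilon$. We say that $H_0$ has *continuous residuals* if no $y-\theta'x$ has an atom. In that case the standard criteria satisfy $c<\infty$ and $m>0$ for all $\epsilon<\epsilon_J$ (Lemma 3).

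For the slopes, $Q$ can be eliminated.

**Corollary 1** *Let $f$ depend only on $\theta$.*

*(a) Under Assumption 1, for every $H_0$ and every neighborhood (4),*

$$\sup_{M\in\mathcal M_\epsilon}\ \sup_{m_M(\theta)<c(M)}f(\theta)\ \le\ B_f(\epsilon)\ \le\ \sup_{M\in\mathcal M_\epsilon}\ \sup_{m_M(\theta)\le c(M)}f(\theta). \tag{10}$$

*(b) Let $J$ be a standard criterion, let $H_0$ have continuous residuals, and let $\epsilon<\epsilon_J$. If $B_f$ is right-continuous at $\epsilon$, the second inequality in (10) is an equality.*

REMARK 1. Under the assumptions of Berrendero and Zamar (1995), $c$ is the right side of (3). The left side of (3) is strictly increasing in $t$, by their Lemma 1. Hence, for $f=\|\theta\|$, both bounds in (10) equal the solution of (3). Their conditions on $J$ are not literally ours, but Remark 4 shows that they also suffice for (10).

REMARK 2. The comparison between fitting the outliers ($\delta_0$) and ignoring them ($\delta_\infty$) is due to Martin *et al.* (1989) and Berrendero and Zamar (1995). Their outliers concentrate near one remote point. Such a point is fitted by a whole hyperplane of parameters, so it does not determine where the estimate goes. We spread the outlying regressors over all directions and over many orders of magnitude. A change of slope then leaves most outlying residuals either almost unchanged or very large. This fixes the slope and leaves the location problem (7) for the intercept.

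## 3 Maxbias curves for slopes and intercepts of particular estimates

In this section an intercept is fitted and the neighborhoods are of gross-error type. From now on $Z$ is standard normal, with distribution $\Phi$ and density $\varphi$.

### 3.1 SLOPES OF S-ESTIMATES WITH ASYMMETRIC ERRORS

With Gaussian regressors the bounds (10) coincide for S-estimates, however skewed or multimodal the errors are.

**Proposition 1** *In model (1), let $x\sim N(0,I)$, and let $u$ be independent of $x$ with any continuous distribution. Put $g(t,s)=\min_aE\chi[(u+tZ-a)/s]$, with $Z$ independent of $u$. For every $\epsilon<\min\{b,1-b\}$, the maxbias $B_{\mathbf T}(\epsilon)$ of the S-estimate is the unique $t>0$ such that*

$$g(t,c)=\frac b{1-\epsilon},\qquad\text{where}\quad c=\min\Big\{s>0:g(0,s)\le\frac{b-\epsilon}{1-\epsilon}\Big\}.$$

### 3.2 INTERCEPT AND PREDICTIONS OF S-ESTIMATES

For the usual scores, the optimization over $Q$ in Theorem 1 can be carried out explicitly.

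**Assumption 3** *The score is $\chi(u)=\int_0^{|u|}\psi$, where $\psi$ is positive and log-concave on a bounded interval $(0,k)$ and vanishes on $[k,\infty)$.*

The bisquare, Hampel and Andrews functions and the truncated square all qualify. Let $\chi^{-1}:[0,1]\to[0,k]$ be the inverse of $\chi$, and define

$$v_{\theta,s}(a)=\frac1\epsilon\Big[b-(1-\epsilon)E_{H_0}\chi\Big(\frac{y-a-\theta'x}s\Big)\Big],\qquad \zeta_{\theta,s}(a)=a+s\,\chi^{-1}[v_{\theta,s}(a)].$$

The domain of $\zeta_{\theta,s}$ is $\{a:0\le v_{\theta,s}(a)\le1\}$.

**Theorem 2** *Let Assumption 3 hold and let $\epsilon<\min\{b,1-b\}$. Suppose that, under $H_0$, every $y-\theta'x$ has a continuous distribution with support $\mathbb R$. Then, for the S-estimate,*

$$\sup_{\mathcal A_\epsilon}f=\sup\{f(\alpha,\theta):\ \theta\in\mathbb R^p,\ 0<s\le c,\ \alpha\text{ maximizes }\zeta_{\theta,s}\}. \tag{11}$$

*This number equals $B_f(\epsilon)$ whenever $B_f$ is right-continuous at $\epsilon$.*

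REMARK 3. Least quantile estimates are simpler. Put $s=J(F_{M,\alpha,\theta}+\epsilon\delta_0)$. If $(\alpha,\theta)\in\mathcal A_\epsilon$, then $s\le c$. Conversely, suppose $s<c$ and take $Q=\delta_{\alpha+s}$, so that $\ell(\alpha)\le s$. For $a<\alpha$, the distribution in (7) gives $[0,s]$ the mass $F_{M,a,\theta}(s)<h$, so $\ell(a)>s$. Hence $(\alpha,\theta)\in\mathcal A^\circ_\epsilon$. Thus $B_f(\epsilon)$ lies between the suprema of $f$ over $\{s<c\}$ and $\{s\le c\}$.

### 3.3 THE INTERCEPT AT THE GAUSSIAN MODEL

Suppose that $J$ is scale equivariant, as all the standard criteria are. For a distribution $P$ on $\mathbb R$, let $s(P)=\min_aJ(P_a)$ and let $t(P)$ be the largest minimizer. These are the univariate scale and location estimates defined by $J$.

**Proposition 2** *Let $H_0=N(0,I_{p+1})$, let $J$ be scale equivariant, and assume the conditions of Theorem 1(b). If the upward maxbias curve of the intercept is right-continuous at $\epsilon$, its value is*

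$$J[(1-\epsilon)\Phi_0+\epsilon\delta_\infty]\cdot\sup_P\frac{t(P)}{s(P)},$$

*where $\Phi_0$ is the distribution of $|Z|$ and $P$ ranges over the gross-error neighborhood of $\Phi$.*

This covers S-, τ- and LTS-estimates. The expression does not depend on $p$.

## 4 Maxbias curves over total variation neighborhoods

Here the contamination may also delete observations. The remaining measure $M$ is then in general asymmetric, with errors depending on the regressors, so (3) cannot be applied to it. Corollary 1 can.

**Theorem 3** *Let $H_0=N(0,I_{p+1})$, and let $B_{\mathbf T}(\epsilon)$ be the maxbias of the slopes over the total variation ball, with or without a fitted intercept.*

*(a) Let $\chi$ be a score with two bounded continuous derivatives, and let $b=E\chi(Z)$. Put $\psi=\chi'$, $\psi^*=\sup\psi$ and $D=E[Z\psi(Z)]$. As $\epsilon\to0$, the S-estimate satisfies*

$$B_{\mathbf T}(\epsilon)=\sqrt{\frac{2\epsilon}D}+(1+o(1))\,\frac{\psi^*}D\,\epsilon\sqrt{2\log(1/\epsilon)}. \tag{12}$$

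*(b) There are such a score and an $\epsilon_0>0$ with the following property. For all $\epsilon<\epsilon_0$, the S-estimate has $B_{\mathbf T}^2(\epsilon)\le4.2\,\epsilon$, while every least quantile estimate, $0<h<1$, has $B_{\mathbf T}^2(\epsilon)\ge4.5\,\epsilon$.*

The gross-error maxbias of the same S-estimate is $\sqrt{2\epsilon/D}+O(\epsilon^{3/2})$, as follows by expanding formula (11) of Berrendero and Zamar (1995). Deletion therefore affects a smooth S-estimate only in the second term. For LMS it changes the leading constant (Lemma 4).

Yohai and Zamar (1993) proved that, for elliptical regressors and gross-error neighborhoods, a suitable least quantile estimate has minimax bias among residual admissible estimates. Part (b) shows that this is false for small total variation neighborhoods, even when the only competitors are S-estimates.

## 5 Further remarks

At a point where $B_f$ is not right-continuous, Theorem 1(b) places the expression (9) between $B_f(\epsilon)$ and $B_f(\epsilon+)$. We have not determined $B_f(\epsilon)$ at such points in general.

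Over total variation neighborhoods, (10) still involves an optimization over $M$. For smooth scores we have solved it only at the Gaussian model and to the order shown in (12). The minimax residual admissible estimate for these neighborhoods remains to be found.

Finally, MM-, GM- and generalized S-estimates are not of the form (2) and are not covered here.

## Appendix. Proofs

The first two lemmas are used in the proof of Theorem 1.

**Lemma 1** *Let $M$ have mass at most one, and let $N_n\to N$ be measures on $[0,\infty]$ carrying the remaining mass. Under Assumption 1, for every sequence $(a_n,\beta_n)$ there is $(a,\beta)$ such that*

$$\liminf J(F_{M,a_n,\beta_n}+N_n)\ge J(F_{M,a,\beta}+N).$$

*In particular, the minima in (2) and (6) exist.*

**Proof:** Write $a_n+\beta_n'x=\gamma_n'w$, with $w=(1,x)$ or $w=x$. Pass to a subsequence along which the lower limit is a limit. For any further subsequence, the vectors $w$ for which $\gamma_n'w$ has a finite limit form a linear space $E$. Choose a subsequence for which $\dim E$ is largest.

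For $w\notin E$ we have $|\gamma_n'w|\to\infty$, since otherwise a further subsequence would enlarge $E$. On $E$ the limit is linear, so it equals $\gamma'w$ for some $\gamma$. Therefore

$$\min\{|y-\gamma_n'w|,|y-\gamma'w|\}\to|y-\gamma'w|\quad\text{for all }(y,w).$$

Apply Assumption 1(a) and then 1(b). For the last claim take a minimizing sequence; in the case of $m_M(\theta)$, use the response $y-\theta'x$ and no regressors. □

**Lemma 2** *Let $X_n=e^{nU}W$, where $U$ is uniform on $[0,1]$ and $W\sim N(0,I_p)$ is independent of $U$. Let $v_n\in\mathbb R^p$ and $a_n\in\mathbb R$.*

*(a) For $0<\eta<C$, $P(\eta\le|v_n'X_n|\le C)\le n^{-1}\log(C/\eta)$.*

*(b) If $|a_n|\to\infty$ or $\inf\|v_n\|>0$, then $|a_n+v_n'X_n|\to\infty$ in probability. The same holds along subsequences.*

**Proof:** Given $W$, the event in (a) is empty or confines $U$ to an interval of length $n^{-1}\log(C/\eta)$. This proves (a).

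If $|a_n|\to\infty$, apply (a) with the endpoints $|a_n|\mp C$. If $\|v_n\|\ge\eta$, then $P(|a_n+v_n'X_n|\le C\mid U)\le Ce^{-nU}/\eta$, and the expectation of this bound tends to zero. □

**Proof of Theorem 1:**

*Upper bound in (a).* Let $(\alpha,\theta)$ be a minimizer at $H=M+\epsilon K$, and let $Q$ be the distribution of $y-\theta'x$ under $K$. Then $\ell(a)=J(F_{H,a,\theta})$, so $\alpha$ minimizes $\ell$. Moreover, for every $(a,\beta)$,

$$\ell(\alpha)\le J(F_{H,a,\beta})\le J(F_{M,a,\beta}+\epsilon\delta_\infty).$$

Hence $(\alpha,\theta)\in\mathcal A_\epsilon$.

*Lower bound in (a).* Let $(\alpha,\theta)\in\mathcal A_\epsilon^\circ$, with corresponding $M$ and $Q$. Take $z\sim Q$ independent of $X_n$. Let $K_n$ be the distribution of $(\theta'X_n+z,X_n)$, and let $(\alpha_n,\theta_n)$ be the estimate at $H_n=M+\epsilon K_n$. The criterion at $(\alpha,\theta)$ equals $\ell(\alpha)$ for every $n$. Thus

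$$J(F_{H_n,\alpha_n,\theta_n})\le\ell(\alpha)<c(M). \tag{13}$$

With $v_n=\theta_n-\theta$, the absolute residual of an outlier is $R_n=|z-\alpha_n-v_n'X_n|$.

Suppose that, along a subsequence, $|\alpha_n|\to\infty$ or $\|v_n\|$ stays away from zero. Then $R_n\to\infty$ in probability by Lemma 2(b). By Lemma 1, the lower limit of the left side of (13) is at least $c(M)$, a contradiction. Hence

$$\theta_n\to\theta\quad\text{and}\quad\{\alpha_n\}\text{ is bounded}. \tag{14}$$

Take a subsequence along which $\alpha_n\to a$ and $|v_n'X_n|$ converges in distribution on $[0,\infty]$. By Lemma 2(a), the limit is $q\delta_0+(1-q)\delta_\infty$ for some $q\in[0,1]$. By independence, $R_n$ converges in distribution to $qQ_a+(1-q)\delta_\infty$. Assumption 1 and (13) now give

$$\ell(a)\le J\big[F_{M,a,\theta}+\epsilon qQ_a+\epsilon(1-q)\delta_\infty\big]\le\ell(\alpha).$$

Since the inequalities (8) are strict, $a\ge\alpha$. Therefore $B_f(\epsilon)\ge f(a,\theta)\ge f(\alpha,\theta)$.

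*Part (b).* By (a), it is enough to show that $\mathcal A_\epsilon\subset\mathcal A^\circ_{\epsilon'}$. Let $(\alpha,\theta)\in\mathcal A_\epsilon$, with corresponding $Q$. Then $0<m(\theta)\le\ell(\alpha)\le c<\infty$.

Let $P$ be the distribution of $z=y-\theta'x$ under $H_0$, and $P^*$ that of $z^*=\alpha+|z-\alpha|$. At level $\epsilon'$ use $Q'=[\epsilon Q+(\epsilon'-\epsilon)P^*]/\epsilon'$. The location criterion becomes

$$\tilde\ell(a)=J[(1-\epsilon')P_a+(\epsilon'-\epsilon)P_a^*+\epsilon Q_a].$$

Since $P^*_\alpha=P_\alpha$, we have $\tilde\ell(\alpha)=\ell(\alpha)$.

Fix $a<\alpha$ and $u>0$. We always have $|z^*-a|=|z-\alpha|+\alpha-a\ge|z-a|$. For $z$ slightly larger than $a-u$ we have $|z-a|<u<|z^*-a|$. As $P$ has full support, $P_a^*(u)<P_a(u)$. By Assumptions 1(a) and 2, either $\tilde\ell(a)=\infty$ or $\tilde\ell(a)>\ell(a)$. In both cases $\tilde\ell(a)>\ell(\alpha)$.

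Similarly, $(1-\epsilon')F_{H_0,a,\beta}(u)<(1-\epsilon)F_{H_0,a,\beta}(u)$ for all $(a,\beta)$ and $u>0$. The same reasoning gives

$$J[(1-\epsilon')F_{H_0,a,\beta}+\epsilon'\delta_\infty]>\ell(\alpha).$$

The minimum over $(a,\beta)$ is attained, so it also exceeds $\ell(\alpha)$. Thus $(\alpha,\theta)\in\mathcal A^\circ_{\epsilon'}$. □

We shall often use the following consequences of the continuity of $\chi$. For $0<s<\infty$,

$$S(F)\le s\iff\int\chi(u/s)\,dF\le b,\qquad S(F)\ge s\implies\int\chi(u/s)\,dF\ge b. \tag{15}$$

**Lemma 3** *Let $J$ be a standard criterion.*

*(a) Assumption 1 holds. Assumption 2 holds for the first three criteria.*

*(b) If $F$ has no atoms in $[0,\infty)$, $J(F)<\infty$ and $0<\eta<1$, then $J[(1-\eta)F+\eta\delta_\infty]>J(F)$.*

*(c) If $\epsilon<\epsilon_J$, then $c(M)<\infty$. If also $H_0$ has continuous residuals, then $m_M(\theta)>0$.*

**Proof:** (a) Monotonicity is clear. By (15) the sets $\{S>s\}$ are weakly open, and so are the sets $\{F^{-1}(v)>u\}=\{F(u)<v\}$. This gives Assumption 1(b) for $S$ and for quantiles, and Fatou's lemma gives it for R-estimates. For $\tau$, if $F_n\to F$ and $s<S(F)$, then eventually $s<S(F_n)$, and the integrals of $\chi_2(u/s)$ converge.

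Now let $G(u)<F(u)$ for all $0<u<\infty$. Then every rescaled score has a strictly larger integral under $G$ than under $F$. Taking the scale $S(F)$ proves Assumption 2 for $S$ and $\tau$. For R-estimates use

$$J(F)^r=\int_0^\infty ru^{r-1}\int_{\min\{F(u),h\}}^hw(v)\,dv\,du,$$

and note that $J(F)>0$ forces $F(u)<h$ near zero.

(b) Let $G=(1-\eta)F+\eta\delta_\infty$. If $0<v<1$ and $F^{-1}(v)<\infty$, then $G(F^{-1}(v))=(1-\eta)v$, so $G^{-1}(v)>F^{-1}(v)$. This settles the last two criteria.

For the first two, $0<S(F)<\infty$, because $S(F)=\infty$ would imply $F(\{\infty\})\ge b$ and $\tau(F)=\infty$. Then $\int\chi(u/S(F))\,dG=(1-\eta)b+\eta>b$, so $S(G)>S(F)$. For $S(F)<s<S(G)$,

$$\tau^2(G)\ge(1-\eta)\tau^2(F)+\eta s^2>\tau^2(F).$$

(c) The distributions in (6) have mass $\epsilon$ at $\infty$ and, for continuous residuals, mass exactly $\epsilon$ at $0$, respectively. For $S$ and $\tau$, let $s\to\infty$ and $s\to0$ in the integrals. For the other two criteria, use $\epsilon<h<1-\epsilon$. □

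**Proof of Corollary 1:** (a) The upper bound follows from Theorem 1(a), since $m_M(\theta)\le\ell(\alpha)$. If $m_M(\theta)<c(M)$, let $\alpha$ attain $m_M(\theta)$ and take $Q=\delta_\alpha$. Then (13) holds, and so does (14). Hence $B_f(\epsilon)\ge f(\theta)$.

(b) Suppose $m_M(\theta)\le c(M)$, and let $\epsilon'>\epsilon$. The measure $M'=(1-\epsilon')M/(1-\epsilon)$ belongs to $\mathcal M_{\epsilon'}$. By Assumption 1(a), $m_{M'}(\theta)\le m_M(\theta)$. By Lemma 3(b,c), applied at a point attaining $c(M')$, we have $c(M')>c(M)$. Part (a) gives $B_f(\epsilon')\ge f(\theta)$. Let $\epsilon'\downarrow\epsilon$. □

REMARK 4. Without an intercept, and granting that the estimate exists, the proof of (10) for gross-error neighborhoods uses Assumption 1(b) only at the distributions $G=(1-\epsilon)F+\epsilon\delta_\infty$ with $F=F_{H_0,0,\beta}$. Under the assumptions of Berrendero and Zamar (1995), $F$ is continuous and this much semicontinuity holds.

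To see this, extend their $J$ by taking the supremum over all stochastically smaller distributions on $[0,\infty)$. Each such distribution below $G$ lies below $(1-\epsilon)F+\epsilon N$ for some distribution $N$ on $[0,\infty)$. So $J(G)$ is the limit appearing in their Assumption 1(c). If $G_n\to G$, truncate $G_n$ at $n$ and multiply by an independent uniform variable on $[1-1/n,1]$. The new distributions lie below $G_n$, are continuous on $(0,\infty)$ and tend to $G$. Their $\epsilon$-monotonicity condition then gives $\liminf J(G_n)\ge J(G)$.

**Proof of Proposition 1:** Fix $s$ and put $G_t(a)=E\chi[(u+tZ-a)/s]$. This function is continuous, is somewhere less than one, and tends to one as $|a|\to\infty$. For $t'>t$,

$$G_{t'}(a)=EG_t\big(a-\sqrt{t'^2-t^2}\,Z\big)>\min G_t.$$

Thus $g(t,s)$ is strictly increasing in $t$. It is continuous in $t$, because $\chi$ is uniformly continuous, and it tends to one as $t\to\infty$.

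By (15), the number $c\in(0,\infty)$ of (6) is the one in the statement. With $t=\|\theta-\theta_0\|$, (15) also shows that $m(\theta)\le c$ implies $g(t,c)\le b/(1-\epsilon)$, and that $g(t,c)<b/(1-\epsilon)$ implies $m(\theta)<c$. Hence both bounds in (10) equal the stated root. □

**Proof of Theorem 2:** We drop the subscripts of $v$ and $\zeta$. For $s\le c$, (15) gives $v\le1$. Also $v(a)\to(b-1+\epsilon)/\epsilon<0$ as $|a|\to\infty$. So $\zeta$ is continuous on a compact, possibly empty, domain.

Let $\alpha$ maximize $\zeta$, and take $Q=\delta_{\zeta(\alpha)}$. Then $\ell(\alpha)\le s\le c$ by (15). For $a<\alpha$ we have $\chi[(\zeta(\alpha)-a)/s]\ge v(a)$. This is trivial if $v(a)<0$, and otherwise follows from $\zeta(\alpha)\ge\zeta(a)$. Hence the integral in (15) for the distribution in (7) is at least $b$ at scale $s$. By full support it exceeds $b$ at every smaller scale. Thus $\ell(a)\ge s$, and $(\alpha,\theta)\in\mathcal A_\epsilon$.

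Conversely, let $(\alpha,\theta)\in\mathcal A_\epsilon$, with corresponding $Q$. Put $s=\ell(\alpha)\in(0,c]$, and $W=|z-\alpha|/s$ for $z\sim Q$. Fix $a<\alpha$ and let $d=(\alpha-a)/s$. By (8), (15) and the triangle inequality,

$$E\chi(W)=v(\alpha),\qquad E\chi(W+d)\ge v(a).$$

Define $\Theta(\xi)=\chi[\chi^{-1}(\xi)+d]$ on $[0,1]$, so that $\chi(W+d)=\Theta[\chi(W)]$. This function is continuous. With $w=\chi^{-1}(\xi)$, its derivative is $\psi(w+d)/\psi(w)$ when $w+d<k$, and zero when $w+d>k$. By log-concavity the derivative is nonincreasing, so $\Theta$ is concave. Jensen's inequality gives

$$v(a)\le\Theta[v(\alpha)]=\chi\big(\chi^{-1}[v(\alpha)]+d\big).$$

If $v(a)\ge0$, it follows that $\chi^{-1}[v(a)]\le\chi^{-1}[v(\alpha)]+d$, that is, $\zeta(a)\le\zeta(\alpha)$. Hence $\zeta$ has a maximizer $\alpha^*\ge\alpha$, and $f(\alpha,\theta)\le f(\alpha^*,\theta)$. This proves (11). The last claim follows from Theorem 1(b) and Lemma 3. □

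**Proof of Proposition 2:** Since $|y|$ is stochastically smallest among the absolute residuals, $c=J[(1-\epsilon)\Phi_0+\epsilon\delta_\infty]$. For $P=(1-\epsilon)\Phi+\epsilon N$ we have $0<m(0)\le s(P)\le c$. Scale equivariance forces $J(\delta_\infty)=\infty$, so $t(P)$ exists by Assumption 1(b). Let $\rho=\sup_P t(P)/s(P)$, which is nonnegative by symmetry.

Given $\theta$, put $\sigma=(1+\|\theta\|^2)^{1/2}$, and write $Q$ as the distribution of $\sigma z$ with $z\sim N$. Then $\ell(a)=\sigma J(P_{a/\sigma})$.

If (8) holds, some minimizer of $\ell$ is at least $\alpha$, and $\sigma s(P)\le c$. Hence $\alpha\le\sigma t(P)\le c\rho$. Conversely, given $P$, choose $\theta$ with $\sigma=c/s(P)\ge1$. Then $\alpha=c\,t(P)/s(P)$ satisfies (8). So $\sup_{\mathcal A_\epsilon}\alpha=c\rho$, and (9) applies. □

The next lemma is needed for Theorem 3(b). It concerns the jump-score case treated by Ando and Kimura (2004), and we do not claim it as new. We derive the form we need from Corollary 1. Put $\Lambda(s)=P(|Z|\le s)$.

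**Lemma 4** *In the setting of Theorem 3, let $1/2\le h<1-\epsilon$. The least quantile estimate satisfies $B_{\mathbf T}(\epsilon)\ge t^*$, where*

$$1+t^{*2}=\big[\Lambda^{-1}(h+\epsilon)/\Lambda^{-1}(h-\epsilon)\big]^2.$$

**Proof:** Put $s=\Lambda^{-1}(h+\epsilon)$, $\kappa=2\Lambda(s)-1\ge2\epsilon$ and $\Delta(v)=\Lambda(s)-P(|Z-v|\le s)$. The function $\Delta$ is even, and $\Delta'(v)=\varphi(v-s)-\varphi(v+s)>0$ for $v>0$. Two adjacent intervals have total probability at most one, so

$$\Delta(v)+\Delta(2s-v)\ge\kappa. \tag{16}$$

The variable $X=\Delta(t^*Z)$ has mean $\Lambda(s)-\Lambda(s/\sqrt{1+t^{*2}})=2\epsilon$.

*Step 1: $E\min\{X,\kappa\}>\epsilon$.* If $s>1$, then $\Lambda(s)>2/3$ and so $\kappa/\Lambda(s)>1/2$. The claim follows from $\min\{X,\kappa\}\ge X\kappa/\Lambda(s)$.

If $s\le1$, the logarithmic derivative of $\Delta'(v)/v=2\varphi(s)e^{-v^2/2}\sinh(sv)/v$ is at most $-v+s^2v/3<0$. Hence $\Delta(v)/v^2$ decreases on $(0,\infty)$. We use the standard single-crossing argument. With $Y=2\epsilon Z^2$, the difference $X-Y$ has mean zero and changes sign once, from positive to negative, as $|Z|$ grows. The event $\{X<2\epsilon\}$ has the form $\{|Z|<z_1\}$. By concavity,

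$$E\min\{X,2\epsilon\}-E\min\{Y,2\epsilon\}\ge E[(X-Y)1_{\{X<2\epsilon\}}]\ge0.$$

Finally, $E\min\{Y,2\epsilon\}=2\epsilon[1-2\varphi(1)]>\epsilon$.

*Step 2: construction of $M$.* Take $\theta$ with $t=\|\theta\|<t^*$ close to $t^*$. By Step 1 there is $\eta\in(0,1)$ such that $r(x)=\eta\min\{\Delta(\theta'x),\kappa\}$ has mean $\epsilon$. Define $v(x)\ge0$ by $\Delta(v(x))=r(x)$. Then $v(x)\le|\theta'x|$, and $v(x)\le2s$ by (16).

When $\theta'x\ge0$, replace the conditional density $\varphi(y)$ by $\varphi(y+2s)$ on $[-s,-s+v(x))$. When $\theta'x<0$, make the mirror-image change. The density removed at $y=-s+w$ is $\Delta'(w)$, so the mass removed is $r(x)$. We obtain a measure $M\le H_0$ of mass $1-\epsilon$ with a positive density.

Nothing is removed from the strip $|y-\theta'x|\le s$. Hence $F_{M,0,\theta}(s)=\Lambda(s/\sqrt{1+t^2})>h-\epsilon$, and $m_M(\theta)<s$.

*Step 3: $c(M)\ge s$.* Fix $x$, by symmetry with $\theta'x\ge0$, and write $r=r(x)$. The conditional mass left in $[d-s,d+s]$ equals $\Lambda(s)$ minus

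- $\Delta(d)+(r-\Delta(d))_+$, if $d\ge0$;
- $\Delta(d)+\min\{r,\Delta(2s-|d|)\}$, if $-2s\le d<0$;
- $\Delta(d)$, if $d<-2s$.

By (16), each of these is at least $r$. Integrating over $x$ gives $F_{M,a,\beta}(s)\le\Lambda(s)-\epsilon=h$ for all $(a,\beta)$. Since the density is positive, $c(M)\ge s$.

Corollary 1(a) now gives $B_{\mathbf T}(\epsilon)\ge t$. Let $t\uparrow t^*$. □

**Proof of Theorem 3:** (a) Write $\gamma=(a,\beta)$, $\chi_{\gamma,s}=\chi[(y-a-\beta'x)/s]$, $G(\gamma,s)=E_{H_0}\chi_{\gamma,s}$ and $L=\sqrt{2\log(1/\epsilon)}$. The function $G$ is smooth, even in $\gamma$, and nondecreasing along rays from $\gamma=0$. Since $E\psi'(Z)=D>0$, near $(\gamma,s)=(0,1)$ we have

$$G(\gamma,s)-G(0,s)=\tfrac D2\|\gamma\|^2\big[1+O(\|\gamma\|^2+|s-1|)\big]. \tag{17}$$

Let $M=H_0-R$, where $R\le H_0$ has mass $\epsilon$, and put $s=c(M)$. All the bounds below are uniform in $R$. By (15), $\min_\gamma\int\chi_{\gamma,s}\,dM=b-\epsilon$. Hence $b-\epsilon\le G(0,s)\le b$. The function $G(0,\cdot)$ is decreasing, with value $b$ and derivative $-D$ at $1$, so $s=1+O(\epsilon)$.

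Define

$$e(\gamma)=\int(\chi_{\gamma,s}-\chi_{0,s})\,dR,\qquad\Gamma(\gamma)=G(\gamma,s)-G(0,s)-e(\gamma).$$

Then $\int\chi_{\gamma,s}\,dM=b-\epsilon+\Gamma(\gamma)-\min\Gamma$, and $\min\Gamma\le\Gamma(0)=0$. By (15),

$$m_M(\theta)\le c(M)\implies\Gamma(a,\theta)\le\epsilon\ \text{ for some }a, \tag{18}$$

$$\Gamma(0,\theta)-\min\Gamma<\epsilon\implies m_M(\theta)<c(M). \tag{19}$$

For a unit vector $v$, $\int|v'x|\,dR\le\epsilon L+E(|Z|-L)_+\le\epsilon(L+1)$. Therefore

$$|e(\gamma)|\le\min\{\epsilon,\ (1+o(1))\psi^*\|\gamma\|\epsilon L\}. \tag{20}$$

*Upper bound.* If $\Gamma(\gamma)\le\epsilon$, then $G(\gamma,s)-G(0,s)\le2\epsilon$. By (17) and monotonicity along rays, $\|\gamma\|=O(\sqrt\epsilon)$. Using (17) and (20) again,

$$\tfrac D2\|\gamma\|^2\le\epsilon+O(\epsilon^2)+(1+o(1))\psi^*\|\gamma\|\epsilon L.$$

Solving this inequality bounds $\|\gamma\|$ by the right side of (12). Now apply (18) and (10).

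*Lower bound.* If $\Gamma(\gamma)\le0$, then (17) and (20) give $\|\gamma\|=O(\epsilon L)$. Hence $\min\Gamma\ge-O(\epsilon^2L^2)$.

Fix $0<\eta<1/3$. Choose a nondegenerate compact interval $I$ such that $\psi>(1-\eta)\psi^*$ on a neighborhood of $I$. Let $R$ be the restriction of $H_0$ to

$$\{y\in I,\ -L'-1\le x_1\le-L'\},$$

with $L'>0$ chosen to give mass $\epsilon$. Then $L'/L\to1$. Take $\theta=(t,0,\dots,0)'$ with $t=\sqrt{2\epsilon/D}+(1-3\eta)\psi^*\epsilon L/D$.

Since $tL'\to0$ and $s\to1$, the mean value theorem gives $e(0,\theta)\ge(1-2\eta)\psi^*t\epsilon L$ for small $\epsilon$. By (17), for small $\epsilon$,

$$\Gamma(0,\theta)-\min\Gamma\le\epsilon-\eta\psi^*\epsilon L\sqrt{2\epsilon/D}+O(\epsilon^2L^2)<\epsilon.$$

By (19) and (10), $B_{\mathbf T}(\epsilon)\ge t$. Since $\eta$ is arbitrary, (12) follows.

(b) Let $\chi$ rise smoothly from $0$ to $1$ within a short interval around $1$. Then $D=2\int_0^\infty u\varphi(u)\psi(u)\,du$ is close to $2\varphi(1)$. As $1/\varphi(1)<4.14$, we can arrange that $2/D<4.2$. The claim for the S-estimate follows from (a).

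For least quantile estimates we use the inequality

$$\Lambda(s_2)-\Lambda(s_1)=\int_{s_1}^{s_2}2u\varphi(u)\,\frac{du}u\le\big[(s_2/s_1)^2-1\big]\max_{0<u\le s_2}u\varphi(u),\qquad 0<s_1<s_2. \tag{21}$$

If $1/2\le h<1-\epsilon$, Lemma 4 and (21) give $B_{\mathbf T}^2(\epsilon)\ge2\epsilon/\varphi(1)>8\epsilon$.

In the remaining cases apply (10) with $M=(1-\epsilon)H_0$. If $h\le\epsilon$ or $h\ge1-\epsilon$, then $m_M(\theta)<c(M)$ for all $\theta$, and the maxbias is infinite. If $\epsilon<h<1/2$, then $1+B_{\mathbf T}^2(\epsilon)\ge(s_2/s_1)^2$, where

$$\Lambda(s_2)=\frac h{1-\epsilon},\qquad\Lambda(s_1)=\frac{h-\epsilon}{1-\epsilon}.$$

Since $\Lambda(0.7)>1/2$, we have $s_2\le0.7$ for small $\epsilon$, uniformly in $h$. Then (21) gives $B_{\mathbf T}^2(\epsilon)\ge\epsilon/[0.7\varphi(0.7)]>4.5\,\epsilon$. □
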